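# BEYOND EXACT RANK: RANK-ONE LORA PATHS OF MAXIMAL EFFECTIVE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The checkpoints of a rank-one LoRA run can span all $d-1$ input directions outside initialization, even when the initial direction already solves the task. The known separation concerns exact rank, and at small step sizes one direction carries almost all of its hidden energy. We prove a separation that survives approximation, in the same model and with one constant step size. For every positive definite feature second moment with distinct eigenvalues, gradient descent can realize any prescribed path spectrum, up to scale and arbitrarily small relative error, and then interpolate the data. The effective dimension can therefore take the largest value possible for any path. For nearly whitened features, the constants are independent of dimension. All $d-1$ hidden singular values are nearly equal, each is at least twice the target norm, and training converges geometrically on an open set of problems. We determine the time this requires up to a constant factor. For equally spaced eigenvalues, it is linear in $d$.

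## 1 INTRODUCTION

Low-rank adaptation (LoRA) trains a weight correction through two narrow factors (Hu et al., 2022). Their width limits each checkpoint, but the input factor can turn during training. Anonymous (2026) showed that this movement separates adapter rank from the dimension shared across checkpoints. In their main theorem, rank-one gradient descent spans all $d-1$ directions outside initialization, although none of them is needed to fit the target.

That theorem counts a direction however little energy it carries. As the step size decreases, the selected checkpoints approach a single hidden line, and their effective dimension becomes one. The language-model experiments in the same work also find concentrated spectra. This leaves room for a general principle that LoRA paths are compressible once a small error is allowed. We ask: *can a convergent rank-one run need almost every input direction even for an approximate representation?*

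Such a run must meet several demands at once. It must move in each hidden direction while the others are nearly inactive, spend comparable energy on each, and finally abandon them all. No learning-rate schedule is available to arrange these events. The output factor starts at zero, and the input factor starts parallel to the target.

Our construction lets the output factor supply the schedule. At one large step size, the LoRA initialization lies on a repelling cycle that amplifies every hidden coordinate. An excursion from this cycle can enlarge one coordinate, cancel it in a single step, and return. We join one excursion per direction and then solve for an initialization that follows them all.

The paper has three results:

- Every simple feature spectrum admits an interpolating run with any prescribed path spectrum, up to scale and a small relative error. If the features may be chosen, the very checkpoints of the earlier theorem can be nearly orthogonal and of nearly equal norm (Section 3).
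- For nearly whitened features, the path spectrum can be flat and larger than the target in every dimension, with bounded factors and stable convergence (Section 4.1).
- The length of these runs is optimal up to a constant factor for every such feature spectrum (Section 4.2).

## 2 RELATED WORK

**Shared subspaces of LoRA paths.** The model and the complexity measures are due to Anonymous (2026). Their Theorem 1 gives exact hidden dimension $d-1$, and their Corollary 1 gives $s-1$ when $s$ distinct eigenvalues are active. They give no quantitative lower bound on the trailing singular values and leave convergence of their construction unproved. We keep their problem class and optimizer and supply both properties by using larger steps.

**Low-dimensional training.** Yaras et al. (2023) identify small invariant subspaces for deep linear networks with whitened inputs. Mao et al. (2025) bound the decay of trajectory covariance eigenvalues in linear regression, for step sizes below the inverse curvature. Our results limit how far such conclusions extend. At large steps, an arbitrarily small departure from whitening permits a flat path spectrum.

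**Large steps in factorized models.** Large steps can produce loss spikes followed by convergence (Lewkowycz et al., 2020). Liang & Montúfar (2025) determine the convergence region of scalar factorization and prove chaos on its elliptical boundary. Moon (2026) develops quadratic certificates for rank-one factorization. The quadratic function and the planar dynamics in Appendix A.1 belong to this line of work, and we rederive the identities we need. Our contribution is to control arbitrarily many additional coordinates from an aligned LoRA initialization.

**Repellers and polynomial iterations.** Joining excursions that return to a repelling orbit follows the idea of snap-back repellers (Marotto, 1978). Cancelling an eigencomponent with a reciprocal step size is classical in polynomial iteration. Our ordering of the cancellations is inspired by stable orderings of Chebyshev steps (Lebedev & Finogenov, 1971; Agarwal et al., 2021). Those methods prescribe a schedule, whereas here one constant-step run must generate it.

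## 3 EXACT RANK AND EFFECTIVE DIMENSION

We use the aligned regression problem of Anonymous (2026). Let $d=q+1\ge2$, let $H=X^\top X/n\succ0$, and let the target be $Y=\delta Xv$ with $\|v\|=1$ and $\delta>0$. The factors are $A_t=a_t^\top$ and a scalar $B_t=b_t$. An *aligned run* starts from $a_0=v$, $b_0=0$ and applies simultaneous gradient descent with constant step size $\eta>0$:

$$
a_{t+1}=a_t-\eta b_tH(b_ta_t-\delta v),\qquad
b_{t+1}=b_t-\eta a_t^\top H(b_ta_t-\delta v). \tag{1}
$$

The pair $(v,\delta)$ fits the data without moving the input factor. Since $\eta$ absorbs the scale of $H$, we normalize $\lambda_{\min}(H)=1$.

### 3.1 The Path Spectrum

Let the columns of $N$ be an orthonormal basis of $v^\perp$. The hidden map is $M_t=b_ta_t^\top N$. Write $\mathbf M_T$ for the matrix with rows $M_0,\dots,M_T$ and $\sigma_1\ge\dots\ge\sigma_q$ for its singular values. Under uniform time weights, the effective dimension at tolerance $\varepsilon\in(0,1)$ is

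$$
C^{\rm eff}_{\rm path}(\varepsilon)=\min\Big\{k:\sum_{i>k}\sigma_i^2\le\varepsilon^2\sum_i\sigma_i^2\Big\}.
$$

The top $k$ directions always hold at least a $k/q$ fraction of the energy. If $0<\sigma_1\le\vartheta\sigma_q$, the others hold at least $(q-k)/(q\vartheta^2)$. Hence

$$
\lceil(1-\vartheta^2\varepsilon^2)q\rceil\le C^{\rm eff}_{\rm path}(\varepsilon)\le\lceil(1-\varepsilon^2)q\rceil, \tag{2}
$$

and the upper bound holds for every path.

The known separation is far from this upper bound. For fixed $t$, expanding (1) in $\eta$ gives

$$
M_t=\tfrac12t^2(t-1)\,\eta^3\delta^3(v^\top Hv)^2\,(Hv)^\top N+O(\eta^4).
$$

The stack of $M_2,\dots,M_{q+1}$ in that construction thus has $\sigma_2/\sigma_1=O(\eta)$. At any fixed tolerance, its effective dimension is one for small $\eta$.

### 3.2 Rank One Can Realize Every Path Spectrum

At larger steps, adapter rank places no restriction on the shape of the spectrum.

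**Theorem 1** (Prescribed path spectra). *Let $H$ have eigenvalues $1=\lambda_0<\dots<\lambda_q$. For any $s_1\ge\dots\ge s_q>0$ and $\xi\in(0,1)$, there are an aligned run with $|\eta-(2+\sqrt2)|<\xi$, a time $T$, and a scale $\gamma>0$ such that*

$$
|\sigma_k(\mathbf M_T)-\gamma s_k|\le\xi\gamma s_k\quad(1\le k\le q),
\qquad b_ta_t=\delta v\quad(t\ge T).
$$

*In particular, for each $\varepsilon\in(0,1)$ some such run attains the maximum $C^{\rm eff}_{\rm path}(\varepsilon)=\lceil(1-\varepsilon^2)(d-1)\rceil$.*

The last assertion follows from (2) with equal $s_k$ and small $\xi$. If $H$ has $s$ distinct eigenvalues, we may restrict to one eigenvector for each, and the theorem prescribes $s-1$ singular values. No aligned run has more nonzero ones (Anonymous, 2026, Corollary 1).

The mechanism is visible in (1). When $v$ is close to the first eigenvector, the $k$th coordinate of $a_t$ is essentially multiplied by $1-\eta b_t^2\lambda_k$. Large values of $b_t^2$ amplify it, while $\eta b_t^2=1/\lambda_k$ erases it and leaves the other coordinates nonzero. We call the state at this cancellation a *burst*. Appendix B.1 constructs a run with one burst of prescribed energy in each direction.

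### 3.3 The First Checkpoints Can Already Be Orthogonal

When the features may be chosen, the earlier theorem can be strengthened without changing its checkpoints.

**Theorem 2** (Flat spectrum in $d$ steps). *For every $q\ge1$ and $\xi>0$, there is an aligned run with $d=n=q+1$ for which the matrix with rows $M_2,\dots,M_{q+1}$ is invertible and has condition number at most $1+\xi$.*

No shorter run has full hidden rank, because $M_0=M_1=0$. The proof in Appendix B.2 uses widely separated eigenvalues and makes no claim about convergence.

## 4 FROM SPECTRAL SHAPE TO SIZE AND TIME

Theorem 1 does not control the scale $\gamma$ or the horizon $T$, and its final minimizer need not be stable. We now control all three.

### 4.1 Nearly Whitened Features Permit Large Hidden Responses

The relevant time scale depends on how closely the eigenvalues cluster. Define

$$
\Delta=\min_{0\le k\le q}\prod_{i\ne k}|\lambda_i-\lambda_k|,\qquad L=\log(1/\Delta). \tag{3}
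$$

**Theorem 3** (Dimension-free separation). *There are absolute constants $\tau_0\in(0,1/e)$, $g$, and $C$, with $g-C\tau_0\ge2$, for which the following holds. Let $H$ have eigenvalues $1=\lambda_0<\dots<\lambda_q\le1+\tau$, where $\tau\le\tau_0$. There are a time $T\le CL$ and a nonempty open set of parameters $(v,\delta,\eta)$ whose aligned runs satisfy:*

*(a) $\eta\le4$, $\frac15\le\delta\le\frac14$, and $\|a_t\|+|b_t|\le C$ for all $t$.*

*(b) For every $T'\ge T$ and $1\le k\le q$,*

$$
|\sigma_k(\mathbf M_{T'})-g\delta|\le C\tau\delta .
$$

*(c) For every $t\ge T$, $\|b_ta_t-\delta v\|\le\tau\delta\,(2/3)^{t-T}$.*

For $H=I$, the hidden path of every aligned run vanishes. Theorem 3 applies arbitrarily close to this case and makes every hidden singular value at least $2\delta$. Clustering of the eigenvalues therefore cannot by itself guarantee compression over all horizons.

The proof, in Appendix C, uses one large excursion of the whitened system. By symmetry, it can point in any hidden direction with the same energy. Distinct eigenvalues let the run perform these excursions one at a time.

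**Corollary 1** (Linear time). *Let $\lambda_k=1+\tau k/q$ with $\tau\le\tau_0$. Then $T=O(q\log(1/\tau))$ and*

$$
C^{\rm eff}_{\rm path}(\varepsilon)\ge\big(1-(1+O(\tau))\varepsilon^2\big)(d-1).
$$

*The hidden path carries an $\Omega(1/\log(1/\tau))$ fraction of the total energy $\sum_{t\le T}\|b_ta_t\|^2$.*

Indeed, $\Delta=(\tau/q)^q\min_k k!(q-k)!\ge(\tau/2e)^q$. The hidden energy is at least $4\delta^2q$, and the total energy is $O(T)$. For a small fixed $\tau$, retaining 99% of the hidden energy thus takes more than 98% of the hidden directions after $O(d)$ steps.

### 4.2 A Matching Bound on the Training Horizon

No choice of aligned parameters of bounded size can substantially shorten these runs.

**Proposition 1** (Time needed to separate the eigenvalues). *Let $H$ have distinct eigenvalues in $[1,2]$. Suppose an aligned run has $\eta,\delta,|b_t|\le A$ for $t\le T$, where $A\ge1$. Then*

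$$
\sigma_q(\mathbf M_T)\le4A\,\Delta\,(1+6A^3)^T .
$$

*Thus $\sigma_q(\mathbf M_T)\ge1/A$ requires $T\ge(L-\log(4A^2))/\log(1+6A^3)$.*

Appendix C.5 gives the proof. For every spectrum covered by Theorem 3, the shortest time in which a run obeying (a) reaches $\sigma_q\ge2\delta$ is therefore $\Theta(L)$.

## 5 DISCUSSION AND CONCLUSION

Rank-one gradient descent can produce a path that is as hard to approximate by a shared input subspace as any path can be. This can happen with nearly whitened features, a target inside the initial space, and geometric convergence. A compression guarantee for LoRA paths must therefore assume more than these properties.

The results are worst-case statements. The runs in Theorems 1 and 3 use $\eta\lambda_{\min}\approx3.41$, the loss is not required to decrease, and $v$ is very close to an eigenvector. The open parameter set in Theorem 3 may be exponentially small. We make no claim about typical initializations or about AdamW, so the results are compatible with the concentrated spectra measured in language models.

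## REFERENCES

Naman Agarwal, Surbhi Goel, and Cyril Zhang. Acceleration via fractal learning rate schedules. In *International Conference on Machine Learning*, 2021.

Anonymous. Beyond adapter rank: The shared-subspace complexity of LoRA training. Submission to ICLR 2027, 2026.

Edward J. Hu, Yelong Shen, Phillip Wallis, Zeyuan Allen-Zhu, Yuanzhi Li, Shean Wang, Lu Wang, and Weizhu Chen. LoRA: Low-rank adaptation of large language models. In *International Conference on Learning Representations*, 2022.

V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Computational Mathematics and Mathematical Physics*, 11(2):155–170, 1971.

Aitor Lewkowycz, Yasaman Bahri, Ethan Dyer, Jascha Sohl-Dickstein, and Guy Gur-Ari. The large learning rate phase of deep learning: The catapult mechanism. arXiv:2003.02218, 2020.

Shuang Liang and Guido Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351, 2025.

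Jialin Mao, Itay Griniasty, Yan Sun, Mark K. Transtrum, James P. Sethna, and Pratik Chaudhari. An analytical characterization of sloppiness in neural networks: Insights from linear models. arXiv:2505.08915, 2025.

Frederick R. Marotto. Snap-back repellers imply chaos in $\mathbb R^n$. *Journal of Mathematical Analysis and Applications*, 63(1):199–223, 1978.

Jaehong Moon. State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993, 2026.

Can Yaras, Peng Wang, Wei Hu, Zhihui Zhu, Laura Balzano, and Qing Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.

## A LARGE-STEP DYNAMICS AND ALIGNED INITIALIZATION

We first remove the step size. Multiply both factors by $\sqrt\eta$ and put $w=\eta\delta v$. Then (1) becomes

$$
F_{H,w}(a,b)=(a-bHr,\ b-a^\top Hr),\qquad r=ba-w .
$$

Call a state *aligned* if $b=0$ and $a$ is a positive multiple of $w\neq0$. Its orbit is an aligned run with $\eta=\|a\|^2$, $v=w/\|w\|$, and $\delta=\|w\|/\eta$. Hidden maps return to the original units after multiplication by $1/\eta=\delta/\|w\|$.

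In the eigenbasis $e_0,\dots,e_q$, write $a=(u,x)$, $w=(y,f)$, and $S=(u,b,x)$. The updates are

$$
\begin{aligned}
u'&=(1-b^2)u+by,\\
b'&=b-u(bu-y)-\textstyle\sum_k\lambda_kx_k(bx_k-f_k),\\
x_k'&=(1-\lambda_kb^2)x_k+\lambda_kbf_k .
\end{aligned} \tag{4}
$$

We call $1-\lambda_kb^2$ the $k$th *multiplier*. Note that $F(-S)=-F(S)$. When $f=0$, the plane $x=0$ is invariant and its dynamics do not depend on $H$. On this plane, $DF$ is block diagonal, with a planar block and the multipliers.

A finite orbit segment is *regular* if $DF$ is invertible at every state before the last. By the inverse function theorem, a small perturbation of its last state, of $H$, or of $w$ determines a nearby regular segment that depends smoothly on the perturbation. We call this *pulling back* along the segment. The map $F$ is built from inner products and matrix–vector products, so its derivatives on bounded sets have dimension-free bounds in the Euclidean and operator norms. The radius and derivative bounds of a pull-back therefore depend only on the segment's length and on bounds for its states, parameters, and inverse Jacobians. When $f=0$, pulling back through nonzero multipliers keeps zero coordinates of $x$ at zero.

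### A.1 The Invariant Ellipse

Let $H=I$ and $w=ye_0$ with $y=2\cos\phi\in(0,1)$. Define

$$
J=\|a\|^2+b^2-\langle r,w\rangle-4=u^2+\|x\|^2+b^2-yub+y^2-4 .
$$

Expanding one step gives

$$
J'-J=-4b\langle a,r\rangle+b^2\langle r,r+w\rangle+\langle a,r\rangle\langle a,r+w\rangle-b\langle a,r\rangle\langle r,w\rangle .
$$

Since $r+w=ba$, this simplifies to

$$
J'=\chi J,\qquad \chi=1+b^2-bb'=1+\langle ba,ba-w\rangle\ge1-y^2/4>0. \tag{5}
$$

The ellipse $\mathcal E=\{J=0,\ x=0\}$ is parametrized by

$$
E_\phi(\theta)=\big(2\cos(\theta-\phi/2),\ 2\cos(\theta+\phi/2)\big).
$$

On it $ub-y=2\cos2\theta$, and the product formula for cosines gives

$$
F(E_\phi(\theta))=E_\phi(\pi-3\theta). \tag{6}
$$

At any point of the plane, the planar Jacobian determinant is

$$
(1-b^2)(1-u^2)-(2ub-y)^2=-3\chi-J. \tag{7}
$$

In particular, it is nonzero on $\mathcal E$.

Our reference parameters are $\phi=3\pi/8$ and

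$$
y_*=\sqrt{2-\sqrt2},\qquad u_*=\sqrt{2+\sqrt2},\qquad w_*=y_*e_0,\qquad P=(u_*,0,0).
$$

Unless stated otherwise, $w=w_*$. The point $P$ has angle $5\pi/16$, and its planar orbit is

$$
(u_*,0)\mapsto(u_*,\sqrt2)\mapsto(-y_*,-2)\mapsto(y_*,-\sqrt2)\mapsto(-u_*,0). \tag{8}
$$

Thus $P$ has period eight. Its predecessor on the cycle is $P_-=(-y_*,\sqrt2,0)$.

### A.2 Connecting Segments

The excursions need routes along the ellipse that cancel no coordinate by accident.

**Lemma 1** (Avoiding cancellations). *Let $\Sigma\subset(0,1]$ be finite and let $Q\in\mathcal E$. A dense set of points of $\mathcal E$ reach $Q$ in finitely many steps, with $b^2\notin\Sigma$ at every state before the last.*

*Proof.* Call such a point an admissible ancestor of $Q$. By (6), every point of $\mathcal E$ has three preimages on $\mathcal E$, with $b$-coordinates $2\cos(\beta+2\pi i/3)$ for some $\beta$. Either two of them have $b^2>1$, or one has $b=\pm2$. In the second case the point is $\pm(y_*,-\sqrt2)$, and its preimage $\mp(y_*,2)$ falls under the first case. Hence $Q$ has two distinct admissible ancestors with the same image, and one of them is not periodic. Continuing backward from it through states with $b^2>1$ gives infinitely many distinct admissible ancestors.

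Only finitely many points of $\mathcal E$ have $b^2\in\Sigma$. The forward orbit of each contains finitely many ancestors of $Q$, because an orbit that visits $Q$ twice is finite. Some admissible ancestor therefore lies on none of these orbits. All its iterated preimages on $\mathcal E$ are admissible, and they are dense by (6). □

The next lemma provides an exit to the minimizer $S_{\rm fit}=(y_*,1,0)$.

**Lemma 2** (A route to interpolation). *Suppose $\lambda_k>1$ for $k\ge1$. Every neighborhood of $P$ contains the first state of a regular planar segment ending at $S_{\rm fit}$.*

*Proof.* Every planar point $(u',b')$ has a preimage with $|b|\ge1$ and $bb'\le0$. To see this, assume $b'\le0$ by symmetry. If $u'=y_*$, take $b=1$ and solve $1-u^2+uy_*=b'$. Otherwise put $u=(u'-by_*)/(1-b^2)$. The remaining equation is

$$
b+\frac{(u'-by_*)(y_*-bu')}{(1-b^2)^2}=b'.
$$

Its left side tends to $-\infty$ as $b\downarrow1$ and to $+\infty$ as $b\to\infty$, so there is a solution $b>1$.

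Iterate this choice from $S_{\rm fit}$, where $J=y_*^2-3$. Each step has $\chi\ge2$, so $J$ stays in $(-3,0)$ and tends to zero. By (7) the planar determinants are nonzero, and the multipliers are negative. The backward orbit is bounded and accumulates at some $Q\in\mathcal E$. Lemma 1, with $\Sigma=\{1/\lambda_k:k\ge1\}$, gives a regular segment from the interior of the given neighborhood to $Q$. Pull back along it a point of the backward orbit close enough to $Q$. □

### A.3 The Repelling Cycle

In this subsection and the next, $H$ is diagonal with $\lambda_0=1$ and $\lambda_k\in[1,\kappa]$. Constants depend only on $\kappa$.

**Lemma 3** (Backward contraction). *There are a multiple $m$ of eight, a closed ball $U$ centered at $P$ with radius at most one, and $\rho_0>0$ such that the following hold for $\|w-w_*\|\le\rho_0$.*

*(i) Each $W\in U$ has exactly one preimage $R_{H,w}(W)\in U$ under $F_{H,w}^m$, and the segment between them is regular. The map $R_{H,w}$ is a $\frac12$-contraction, with bounded first and second derivatives in $(W,H,w)$.*

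*(ii) Along this segment, every multiplier has modulus at least $\frac12$. For each $k$, the product of the $m$ multipliers has modulus at least $2$.*

*Proof.* At $w_*$, equations (6)–(8) show that the planar block of $DF^8(P)$ has eigenvalues $3^8$ and

$$
\prod\chi=\big[1\cdot(3+2\sqrt2)(5-2\sqrt2)\cdot3\big]^2>1 .
$$

The remaining diagonal entries are $\alpha(\lambda_k)^2$, where

$$
\alpha(\lambda)=(2\lambda-1)^2(4\lambda-1)\ge3 .
$$

Choose $m$ so that $D=DF^m(P)$ has $\|D^{-1}\|\le\frac14$. For small $U$ and $\rho_0$, we have $\|DF_{H,w}^m-D\|\le1$ on $U$. Then $F^m_{H,w}$ expands distances in $U$ by at least three. After decreasing $\rho_0$, the map $S\mapsto S-D^{-1}(F^m_{H,w}(S)-W)$ is a contraction of $U$ into itself for each $W\in U$. This gives the preimage, and implicit differentiation gives the derivative bounds.

On the cycle $b^2\in\{0,2,4\}$, so each multiplier has modulus at least one and each product is at least nine. Part (ii) follows by taking $U$ and $\rho_0$ small enough. □

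Write $R=R_{H,w_*}$, which fixes $P$. By (ii), the state $\ell$ steps before $W$ on the backward orbit generated by $R$ satisfies

$$
|x_k|\le C2^{-\ell/m}|x_k(W)| . \tag{9}
$$

### A.4 Solving for an Aligned Initialization

We will build reference orbits backward in time with target $w_*$. The following lemma turns them into aligned runs.

**Lemma 4** (Alignment). *Suppose $\lambda_1=\min_{k\ge1}\lambda_k>1$. Let $0<\rho\le c(\lambda_1-1)$ for a sufficiently small constant $c$, and put $\nu=\lceil2\log_2(1/\rho)\rceil$. For every continuous map $Z$ from the ball $\{\|w-w_*\|\le\rho\}$ to $U$, there is a $w$ in this ball for which $R_{H,w}^\nu(Z(w))$ is aligned.*

*At every step, its orbit up to $Z(w)$ is within $C(\rho+\|Z(w)-Z(w_*)\|)$ of the reference orbit from $R^\nu(Z(w_*))$ to $Z(w_*)$.*

*Proof.* For $S\in U$ and $w$ near $w_*$, both $u$ and $y$ are positive. Alignment is then equivalent to the vanishing of

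$$
\Gamma(S,w)=\big(b,\ x-(u/y)f\big).
$$

Let $P(w)$ be the fixed point of $R_{H,w}$, and set $\Psi(w)=\Gamma(P(w),w)$. Then $\Psi(w_*)=0$, and $\Psi$ has bounded second derivatives. We compute $D_*=D\Psi(w_*)$.

For $f=0$, the fixed point is $E_\phi(5\pi/16)$, since the angle map in (6) does not depend on $\phi$. At $\phi=3\pi/8$ we have $db/d\phi=-1$ and $dy/d\phi=-u_*$. Thus $\partial_y\Psi=(1/u_*,0)$.

By (4), $f_k$ affects only $x_k$ to first order. Along the four steps in (8), the linearized recurrence sends $x_k$ to $-\alpha(\lambda_k)x_k+\beta(\lambda_k)f_k$, where

$$
\beta(\lambda)=\lambda\big(8\sqrt2\lambda^2+(4-6\sqrt2)\lambda-2\big).
$$

The next four steps reverse the sign of the $\beta$ term. The unique periodic solution is $x_k=\beta f_k/(\alpha-1)$. Since $u_*/y_*=1+\sqrt2$, the matrix $D_*$ is diagonal, and its $k$th entry is

$$
\frac{\beta(\lambda)}{\alpha(\lambda)-1}-(1+\sqrt2)
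=-(\lambda-1)\,\frac{(16+8\sqrt2)\lambda^2-(8+6\sqrt2)\lambda+2+2\sqrt2}{\alpha(\lambda)-1}
$$

at $\lambda=\lambda_k$. The last fraction is positive on $[1,\kappa]$, so $\|D_*^{-1}\|\le C/(\lambda_1-1)$.

Put $\Theta(w)=\Gamma(R_{H,w}^\nu(Z(w)),w)$. Contraction toward $P(w)$ and Taylor's theorem give

$$
\|\Theta(w)-D_*(w-w_*)\|\le C(2^{-\nu}+\rho^2)\le2C\rho^2 .
$$

For small $c$, the continuous map $w\mapsto w-D_*^{-1}\Theta(w)$ therefore sends the ball into itself. Brouwer's theorem gives a zero of $\Theta$.

Finally, one application of the two inverse maps turns a discrepancy $e$ into at most $e/2+C\rho$. The intermediate states are at most $m$ forward steps away, which proves the last assertion. □

We also need to compare the hidden space $v^\perp$ with $e_0^\perp$. Rotating $e_0$ to $v$ gives a choice of $N$ within $C\rho$ of $[e_1,\dots,e_q]$ in operator norm. Suppose a run stays within $e\le1$ of a bounded reference orbit through time $T$. In the scaled units,

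$$
\big\|\mathbf M_T-\big[\,b_tx_t^\top\,\big]^{\rm ref}_{0\le t\le T}\big\|_F\le C(e+\rho)\sqrt{T+1}, \tag{10}
$$

where $C$ depends on the bound for the reference orbit.

## B PROOFS FOR PRESCRIBED PATH SPECTRA

### B.1 Proof of Theorem 1

Here constants may depend on $H$. Use Lemma 3 with $\kappa=\lambda_q$, and Lemma 1 with $\Sigma=\{1/\lambda_k:k\ge1\}$. The segments supplied by Lemma 1 are then regular.

**One burst.** Fix $j\ge1$. Put $\bar b=\lambda_j^{-1/2}\in(0,1)$, and choose $Q_j\in\mathcal E$ with this $b$-coordinate. For $\zeta\ge0$, equation (4) gives $F(u,\bar b,\sqrt\zeta e_j)=(G(u,\zeta),0)$, where

$$
G(u,\zeta)=\big((1-\bar b^2)u+\bar by_*,\ \ \bar b-u(\bar bu-y_*)-\zeta/\bar b\big).
$$

This formula defines a diffeomorphism of $\mathbb R^2$. The line $b=\bar b$ crosses $\mathcal E$ transversally at $Q_j$, and the planar map is a local diffeomorphism there that preserves $\mathcal E$. Hence the curve $G(\cdot,0)$ crosses $\mathcal E$ transversally at $F(Q_j)$, and $\zeta$ is a local coordinate on $\mathcal E$ near that point.

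Each small $\zeta>0$ thus gives a burst $Z_j(\zeta)=(u(\zeta),\bar b,\sqrt\zeta e_j)$ whose image lies on $\mathcal E$, with $Z_j(\zeta)\to Q_j$ as $\zeta\to0$. By Lemma 1, for a dense set of such $\zeta$ the image reaches $P$ along a regular segment.

The burst step is also regular. With $h=H(2ba-w_*)$, the Jacobian in the variables $(a,b)$ is

$$
DF=\begin{pmatrix}I-b^2H&-h\\-h^\top&1-a^\top Ha\end{pmatrix}.
$$

At the burst, its determinant is $-h_j^2\prod_{k\ne j}(1-\lambda_k/\lambda_j)$, and $h_j=2\lambda_j\bar b\sqrt\zeta\ne0$.

**Its energy.** Fix a regular segment on $\mathcal E$ from the interior of $U$ to $Q_j$. Pull $Z_j(\zeta)$ back along it to a point $V_j\in\operatorname{int}U$, and continue backward indefinitely with $R$. Only the $j$th coordinate of $x$ is nonzero on this orbit. If $b_{(\ell)}$ denotes the value of $b$ at $\ell$ steps before the burst, the hidden energy is

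$$
\mathcal W_j(\zeta)=\zeta\sum_{\ell\ge0}b_{(\ell)}^2\prod_{i=1}^{\ell}\big(1-\lambda_jb_{(i)}^2\big)^{-2}.
$$

By (9) and dominated convergence, $\mathcal W_j(\zeta)/\zeta$ tends to a finite limit, at least $\bar b^2$, as $\zeta\to0$. For a sufficiently small common $\gamma_0>0$, density lets us choose an allowed $\zeta$ for each $j$ with

$$
\big|\sqrt{\mathcal W_j}-\gamma_0s_j\big|<\tfrac12\xi\gamma_0s_j . \tag{11}
$$

We now have $q$ regular excursions, the $j$th running from $V_j$ to $P$.

**Joining the excursions.** Let $G_j$ be the pull-back along the $j$th excursion. It maps a neighborhood of $P$ into $U$, with $G_j(P)=V_j$. Let $V_0\in\operatorname{int}U$ start the segment from Lemma 2, and define

$$
X_0=R^n(V_0),\qquad X_j=R^n(G_j(X_{j-1}))\quad(1\le j\le q).
$$

Since $\|X_j-P\|\le2^{-n}$, these points are defined for large $n$. They give a regular segment from $X_q\in\operatorname{int}U$ to $S_{\rm fit}$, which we extend indefinitely into the past with $R$.

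As $n\to\infty$, the portion from $X_j$ to $X_{j-1}$, read backward, converges state by state to the $j$th excursion and its past. By (9), the sums of $b^2xx^\top$ converge as well, and the part before $X_q$ contributes a vanishing amount. The hidden Gram matrix of the whole orbit therefore tends to $\operatorname{diag}(\mathcal W_1,\dots,\mathcal W_q)$. Fix $n$ so that the square roots of its ordered eigenvalues are within $\frac34\xi\gamma_0s_k$ of $\gamma_0s_k$. Let $T_*$ be the number of steps from $X_q$ to $S_{\rm fit}$.

**Alignment and interpolation.** For $w$ near $w_*$, pull the minimizer $(a,b)=(w,1)$ back along these $T_*$ steps. This gives a smooth map $Z(w)\in U$ with $Z(w_*)=X_q$. Lemma 4 yields an aligned run that reaches the fixed point $(w,1)$ at time $T=T_*+m\nu=O(\log(1/\rho))$. It stays within $O(\rho)$ of the reference orbit.

Let $\rho\to0$. The error in (10) and the energy of the omitted past both tend to zero, while $\eta\to u_*^2=2+\sqrt2$. For small $\rho$, the theorem holds with $\gamma=\gamma_0/\eta$. □

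### B.2 Proof of Theorem 2

This construction makes $b_t$ decrease geometrically, so that every step cancels one coordinate. Constants may depend on $q$.

For small $\omega>0$, put $y=1-\omega$ and $u_0=\sqrt{1+1/y}$. Consider the planar orbit of $(u_0,0)$ with target $y$, and write $z_t=u_tb_t-y$. Direct substitution gives $b_1=yu_0$, $z_1=1$, and $u_2=-b_2=\omega u_0$. From then on $u_t=-b_t$ and $b_{t+1}=b_t(\omega-b_t^2)$. Hence

$$
b_t=-\sqrt2\,\omega^{t-1}(1+O(\omega))\qquad(2\le t\le q+1).
$$

Set $\lambda_0=1$, $\lambda_j=b_{j+1}^{-2}$, and $X=\sqrt d\,H^{1/2}$.

Take $v$ proportional to $e_0+\epsilon\sum_jc_je_j$, with scaled initialization $u_0v$ and target $w=yv$. Then $a_t=p_t(H)v$ for polynomials $p_t$. As $\epsilon\to0$, they converge to the polynomials driven by the planar orbit:

$$
p_0=u_0,\qquad p_{t+1}(\lambda)=(1-\lambda b_t^2)p_t(\lambda)+yb_t\lambda .
$$

For these limits, put $D_t(\lambda)=(p_t(\lambda)-p_t(1))/(\lambda-1)$. Then

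$$
D_2=-yu_0,\qquad D_{t+1}=(1-\lambda b_t^2)D_t-b_tz_t .
$$

Choose $N\to[e_1,\dots,e_q]$. Since $N^\top v=0$, the $j$th entry of $M_t/\epsilon$ tends to $c_j(\lambda_j-1)b_tD_t(\lambda_j)$.

Fix $\lambda=\lambda_j$. We have $|D_2|\ge1$. For $2\le t\le j$, the multiplier has modulus at least $\omega^{-2}/2$, while $b_tz_t=O(\omega)$. By induction,

$$
|D_{t+1}|\ge1,\qquad |b_{t+1}D_{t+1}|\ge|b_tD_t|/(8\omega).
$$

At $t=j+1$ the multiplier is zero, and afterward it lies in $(0,1)$. Thus $D_t=O(\omega)$ for $j+1<t\le q+1$. After normalization, the vector $(b_tD_t(\lambda_j))_{t=2}^{q+1}$ is therefore within $O(\omega)$ of the $j$th coordinate vector, up to sign.

Choose each $c_j$ to give the corresponding limiting column unit norm and a positive dominant entry. The limiting matrix is $I+O(\omega)$. Taking $\omega$ and then $\epsilon$ small proves the theorem. □

## C PROOFS FOR THE DIMENSION-FREE SEPARATION

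In Appendices C.1–C.4, we use Lemmas 3 and 4 with $\kappa=2$, and all constants are absolute. Since $\Delta\le\tau^q$, we have

$$
L/q\ge\log(1/\tau)\ge1,\qquad \sum_{k\ge1}\log\frac1{\lambda_k-1}\le L. \tag{12}
$$

### C.1 A Large Excursion of the Whitened System

Take $H=I$ with one hidden coordinate, and define

$$
Y_0=(-y_*/2,\,-1,\,x_*),\qquad x_*=\sqrt{3-3y_*^2/4}.
$$

Substitution gives $J(Y_0)=0$ and $F(Y_0)=P_-$. Also $2y_*<x_*<2$. We show that this burst can be reached from the cycle.

**Lemma 5.** *There is a regular segment $Y_K\mapsto\dots\mapsto Y_0$ in $\mathbb R^3$ with $Y_K\in\operatorname{int}U$ and with $b^2\ne1$ at $Y_1,\dots,Y_K$.*

*Proof.* With $u'=(1-b^2)u+by_*$ and $x'=(1-b^2)x$, expansion gives two identities:

$$
b'=b^3-3b+y_*u'-bJ(u,b,x),
$$

$$
J(u',\,b^3-3b+y_*u',\,x')=(1-b^2)^2J(u,b,x).
$$

Given $(u',b',x')$ with $J=0$, choose a root of $b^3-3b=b'-y_*u'$ with $|b|\ge\sqrt3$. Solve the two linear equations for $u$ and $x$. The second identity gives $J(u,b,x)=0$, and the first shows that this point is a preimage. It has $|x|\le|x'|/2$.

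Where $x\ne0$, the functions $(u,b,J)$ are local coordinates. By (5) and the first identity, the Jacobian determinant in these coordinates at $J=0$ is $(1-b^2)(3b^2-3)\chi\ne0$.

Iterating from $Y_0$ thus gives a regular backward orbit on the compact surface $J=0$, with $x\to0$. It accumulates at some $Q\in\mathcal E$. Lemma 1, with $\Sigma=\{1\}$, gives a regular segment from $\operatorname{int}U$ to $Q$. Pull back along it a point of the backward orbit close enough to $Q$. □

Extend $(Y_\ell)$ to all $\ell\ge0$ using $R_{I,w_*}$, and define

$$
g_*^2=\sum_{\ell\ge0}b(Y_\ell)^2x(Y_\ell)^2,\qquad g=g_*/y_* .
$$

The sum converges by (9), and $g\ge x_*/y_*>2$. We can embed this orbit along any hidden coordinate in any dimension. The additional diagonal entries of the Jacobian are $1-b^2$, so the embedded segment has absolutely bounded inverse Jacobians. Uniqueness in Lemma 3 shows that its continuation is the same in every dimension.

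### C.2 Ordering the Cancellations

Cancelling one coordinate nearly cancels those with nearby eigenvalues. We limit this interference by separating their bursts in time.

**Lemma 6.** *There is an ordering $\mu_1,\dots,\mu_q$ of $\lambda_1,\dots,\lambda_q$ such that*

$$
\prod_{i=k+1}^j|\mu_i-\mu_k|\ge e^{-24(j-k)L/q}\qquad(1\le k<j\le q).
$$

*Proof.* Let $\pi(i)$ be the rank of the fractional part of $i\sqrt2$ among those for $i=1,\dots,q$, and put $\mu_i=\lambda_{\pi(i)}$. Since $|2h^2-a^2|\ge1$ for integers $a$ and $h\ge1$, the distance from $h\sqrt2$ to the integers is at least $1/(4h)$.

Dirichlet's theorem gives coprime $a,h$ with $1\le h\le q$ and $|h\sqrt2-a|\le1/q$. Hence $h\ge q/4$. The first $h$ fractional parts lie within $1/q$ of the $h$ equally spaced points on the circle. Consecutive gaps are therefore at most $1/h+2/q\le6/q$, and

$$
|\pi(i)-\pi(i')|\ge\frac{q}{24|i-i'|}\qquad(i\ne i').
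$$

Thus the ranks $\pi(k),\dots,\pi(j)$ are pairwise at least $D=\lceil q/(24(j-k))\rceil$ apart. Assign to each $i\in(k,j]$ the $D$ consecutive ranks that start at $\pi(i)$ and move toward $\pi(k)$. These sets are disjoint and exclude $\pi(k)$. Each assigned eigenvalue is at least as close to $\mu_k$ as $\mu_i$ is. All eigenvalue differences are at most one, so $\prod_{i=k+1}^j|\mu_i-\mu_k|^D\ge\Delta$. Taking $D$th roots proves the claim. □

We relabel the hidden coordinates so that $x_j$ has eigenvalue $\mu_j$.

### C.3 The Reference Orbit and Its Spectrum

We construct an orbit of $F_{H,w_*}$ backward in time. Let $C_1\ge1$ be the absolute constant specified below. By (12), there is an integer $n=O(L/q)$ with

$$
C_12^{-n}e^{24L/q}\le\tau. \tag{13}
$$

Set $n_j=n+\lceil\log_2(1/(\mu_{j+1}-1))\rceil$ for $0\le j<q$, and $n_q=n$. Lemma 2, applied to the planar system alone, gives one fixed segment from some $V_0\in U$ to $S_{\rm fit}$. Put $X_0=R^{n_0}(V_0)$.

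Suppose $X_{j-1}$ has been constructed, with $x_k=0$ for $k\ge j$ and

$$
\|X_{j-1}-P\|\le2^{-n_{j-1}}\le\tau(\mu_j-1).
$$

**The burst.** The step $P_-\mapsto P$ is an orbit for the actual matrix $H$, and its inverse Jacobian is absolutely bounded. Pull $X_{j-1}$ back along it to $W_j=(u',b',x')$. Then $\|W_j-P_-\|\le C\tau(\mu_j-1)$, and $x_k'=0$ for $k\ge j$. With $s=\mu_j^{-1/2}$, define $Z_j=(u,b,x)$ by

$$
b=-s,\qquad u=\frac{u'+y_*}{1-s^2}-\frac{y_*}{1+s},\qquad x_k=\frac{x_k'}{1-\mu_k/\mu_j}\quad(k\ne j),
$$

$$
\mu_jx_j^2=\frac{b'+s-u(su+y_*)}{s}-\sum_{k<j}\mu_kx_k^2,\qquad x_j>0. \tag{14}
$$

If the right side of (14) is positive, then (4) gives $F(Z_j)=W_j$.

To check positivity, follow a coordinate $k<j$ backward from $Z_k$, where $|x_k|\le2$ by induction. Passing from $Z_{i-1}$ to $Z_i$ involves $K+1$ steps with multipliers bounded away from zero, at least $n$ applications of $R$, and one division by $1-\mu_k/\mu_i$. For an absolute constant $C_1$, these steps multiply $|x_k|$ by at most $C_12^{-n}/|\mu_i-\mu_k|$. Lemma 6 and (13) give

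$$
|x_k(Z_j)|\le2\tau^{j-k}\qquad(k<j). \tag{15}
$$

Since $1-s^2=(\mu_j-1)/\mu_j$, we also have $u=-y_*/2+O(\tau)$. The right side of (14) is therefore

$$
\sqrt2+1+y_*^2/4+O(\tau)=x_*^2+O(\tau).
$$

For small $\tau_0$, the state $Z_j$ exists, has $|x_j|\le2$, and lies within $C\tau$ of $Y_0$ embedded along coordinate $j$. This constant $C$ does not depend on $j$ or $C_1$.

**The return to the cycle.** Since $\|H-I\|\le\tau$, we can pull $Z_j$ back along the embedded segment of Lemma 5. For small $\tau_0$, we arrive in $U$, and each multiplier has at least half its reference modulus. This is the bound used to define $C_1$. Apply $R^{n_j}$ to obtain $X_j$. It satisfies $\|X_j-P\|\le2^{-n_j}$ and $x_k=0$ for $k>j$, which completes the induction.

The resulting orbit is absolutely bounded. By (12), its length from $X_q$ to $S_{\rm fit}$ is

$$
T_*\le C\Big(q+\sum_jn_j\Big)\le CL .
$$

Extend it indefinitely into the past with $R$.

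**The spectrum.** Let $\mathbf M^{\rm ref}$ have the rows $bx^\top$ along this orbit. All rows after $Z_1$ vanish. Let block $j$ consist of $Z_j$ and its predecessors back to, but excluding, $Z_{j+1}$. Block $q$ contains the infinite past.

In block $j$, coordinates $k>j$ vanish. At $\ell$ steps before $Z_j$, the bounds on the multipliers give

$$
|bx_k|\le C2^{-\ell/m}|x_k(Z_j)|. \tag{16}
$$

For $\ell\le K+mn_j$, this state is within $C\tau$ of the embedded $Y_\ell$, because $R_{H,w_*}$ is a contraction and is Lipschitz in $H$. Each multiplier is thus $1+O(\tau)$ times its reference value. Consequently,

$$
|bx_j-b(Y_\ell)x(Y_\ell)|\le C\tau(\ell+1)(1+C\tau)^\ell\,2^{-\ell/m}.
$$

For small $\tau_0$, this sequence has $\ell^2$ norm $O(\tau)$. The terms with $\ell>K+mn_j$ have norm $O(2^{-n})=O(\tau)$ on both orbits. Column $j$ of block $j$ therefore has norm $g_*+O(\tau)$.

Write $\mathbf M^{\rm ref}=\sum_{h\ge0}\mathbf E_h$, where $\mathbf E_h$ keeps only column $j-h$ of each block $j$. The columns of each $\mathbf E_h$ have disjoint supports. Hence all singular values of $\mathbf E_0$ are $g_*+O(\tau)$, while (15) and (16) give $\|\mathbf E_h\|\le C\tau^h$ for $h\ge1$. Summing over $h$ yields

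$$
|\sigma_k(\mathbf M^{\rm ref})-g_*|\le C\tau\qquad(1\le k\le q). \tag{17}
$$

### C.4 Proof of Theorem 3

It remains to align the orbit and prove convergence. Put $\rho=e^{-C_2L}$ for a large absolute constant $C_2$. By (12), $\lambda_1-1\ge e^{-L}$, so Lemma 4 applies with the constant map $Z(w)=X_q$. It gives an aligned run that reaches $X_q$ after $m\nu=O(L)$ steps and stays within $C\rho$ of the reference orbit until then.

During the next $T_*$ steps, the discrepancy obeys $e_{t+1}\le C(e_t+\rho)$ as long as $e_t\le1$. Since $T_*\le CL$, a large $C_2$ keeps it below $\sqrt\rho$ through time $T=m\nu+T_*=O(L)$. Since $\tau\ge e^{-L}$, we can also make $\sqrt{(T+1)\rho}$ smaller than any fixed multiple of $\tau$. The omitted past has Frobenius norm $O(2^{-\nu})$. By (10) and (17), every singular value of the scaled $\mathbf M_T$ is $g_*+O(\tau)$.

At time $T$, the state is within $\sqrt\rho$ of $S_{\rm fit}$, so $\|r_T\|\le C\sqrt\rho$. The residual satisfies

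$$
r'=(I-b^2H-aa^\top H)r+b(a^\top Hr)Hr .
$$

At $(a,b,H)=(w_*,1,I)$, the linear part is $-w_*w_*^\top$, whose norm is $2-\sqrt2<0.6$. Thus $\|r'\|\le\frac23\|r\|$ whenever $(a,b,H,w)$ lies in a fixed neighborhood of $(w_*,1,I,w_*)$. Each step moves the state by at most $C\|r\|$. By induction, the run stays in this neighborhood and

$$
\|r_t\|\le C\sqrt\rho\,(2/3)^{t-T}\qquad(t\ge T).
$$

The scaled hidden map is $r_t^\top N$, so the later rows change each singular value by at most $C\sqrt\rho$.

Multiplying by $\delta/\|w\|$, where $\|w\|=y_*+O(\rho)$, proves (b) and (c). Part (a) follows from boundedness of the orbit and from

$$
\eta=2+\sqrt2+O(\rho),\qquad \delta=y_*/u_*^2+O(\rho),\qquad y_*/u_*^2\approx0.224 .
$$

The same estimates apply to every aligned run that has $\|w-w_*\|<2\rho$ and stays strictly within $2\sqrt\rho$ of the reference orbit through time $T$. These conditions define a nonempty open set of parameters. Finally, since $g>2$, we may decrease $\tau_0$ so that $g-C\tau_0\ge2$. □

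### C.5 Proof of Proposition 1

We return to the units of (1). As observed by Anonymous (2026), $a_t=p_t(H)v$, where

$$
p_0=1,\qquad p_{t+1}(z)=(1-\eta b_t^2z)p_t(z)+\eta\delta b_tz .
$$

Put $B=1+6A^3$. On the circle $|z-1|=2$, induction gives $|p_t(z)|\le B^t$, and every eigenvalue is at distance at least one. With $\omega_k=\prod_{i\ne k}(\lambda_k-\lambda_i)$, the residue theorem gives

$$
\Big|\sum_k\frac{p_t(\lambda_k)}{\omega_k}\Big|
=\Big|\frac1{2\pi i}\oint\frac{p_t(z)\,dz}{\prod_k(z-\lambda_k)}\Big|\le2B^t .
$$

If some eigencoordinate $v_k$ is zero, then $e_k\in v^\perp$ is orthogonal to every $a_t$, and $\sigma_q=0$. Otherwise define a vector $h$ by $h_k=1/(v_k\omega_k)$. Since $q\ge1$, we have $\langle h,v\rangle=\sum_k1/\omega_k=0$. Moreover, $\|h\|\ge1/\Delta$ and $|\langle h,a_t\rangle|\le2B^t$. Testing $\mathbf M_T$ on the unit vector $N^\top h/\|h\|$ gives

$$
\sigma_q(\mathbf M_T)\le2A\Delta\Big(\sum_{t=0}^TB^{2t}\Big)^{1/2}\le4A\Delta B^T. \qquad\square
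$$
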